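# On the best convergence speed of diffusion LMS with partially shared estimates and gradients: the white Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion LMS saves energy when nodes transmit only some entries of their estimates and gradients. We determine how much convergence speed it can then retain. Consider $N$ nodes, a parameter vector of length $L$, and white Gaussian regressors of unit variance. Suppose that the links carry, in total, an average of $W$ estimate entries and $W_\nabla$ gradient entries per iteration. We prove that the speed-up over a single LMS filter is at most a constant times
$$\min\{N,\;1+W^{1/3}+(W+W_\nabla)/L\}.$$
The bound holds when each node keeps one estimate, uses convex combinations and step-sizes at most one, and fills missing entries with its own values, subject to a restriction on gradient queries. The topology, weights, step-sizes, masks and sleep periods may vary in any data-independent way. For $N\le L$ and $W_\nabla\le L\sqrt W$, the bound is attained up to a constant factor. Where the cube-root term dominates, the doubly-compressed diffusion LMS of Harrane, Flamary and Richard attains it on an expander graph, with gradient sharing switched off.

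## I. Introduction

An LMS filter with $L$ coefficients needs on the order of $L$ samples to halve its error. A network can be faster, because cooperation averages out gradient noise and permits larger step-sizes [2], [3]. With unrestricted communication, $N\le L$ nodes gain a factor of order $N$. In a sensor network, however, each transmitted number uses part of a limited energy supply.

Several variants of diffusion LMS reduce this load. A node may listen to only some of its neighbors [4], or receive only some entries of their estimates [5]. The doubly-compressed diffusion LMS (DCD) of Harrane, Flamary and Richard [1] sends $M$ entries of each estimate and $M_\nabla$ entries of each gradient. These papers analyze given schemes. In [1] the schemes are also ranked, by simulation, according to their convergence speed under an energy constraint. This leaves open how much could be gained from better masks, weights, topologies or sleep schedules, or from another split between $M$ and $M_\nabla$.

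The closest work is that of Vogels, Hendrikx and Jaggi [3]. They compute exact rates on the same Gaussian model, for a constant step-size and a fixed symmetric matrix that averages whole vectors. Lower bounds for local stochastic gradient descent [6], [7] show that periodic averaging can be slower than mini-batching. These bounds, like the minimax bounds of [8], count communication rounds rather than entries. Bounds for arbitrary protocols [9], [10] count bits or gradient coordinates, and [10] already shows that seeing one gradient coordinate at a time costs a factor of the dimension. To our knowledge, no earlier result determines the best speed of partial-sharing diffusion for a given number of entries.

In this paper, we do so up to constants for white Gaussian regressors. Section II defines a family that contains the schemes of [1], [4], [5], with step-sizes at most one and arbitrary data-independent schedules. Section III bounds the speed-up in this family, under a restriction on gradient queries. Section IV matches the bound when $N\le L$ and $W_\nabla\le L\sqrt W$. Two conclusions about [1] follow in this setting.

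- For $N\le L$ and a given total load, gradient sharing improves the best speed by at most a constant factor.
- On regular graphs of bounded degree with $1\ll N\le\sqrt L$, the largest compression ratio at which DCD can keep a speed-up of order $N$ has order $L/N^2$.

*Notation:* $x(j)$ is the $j$-th entry of a vector $x$, $\|x\|$ its Euclidean norm, and $\|x\|_1$ its $\ell_1$ norm. The $j$-th diagonal entry of a diagonal matrix such as $C_{\ell k,i}$ is written $c_{\ell k,i}(j)$. Nodes are indexed by $k,\ell$, iterations by $i,t$, and coordinates by $j,m$.

## II. Diffusion LMS with partial sharing

### A. Data model and speed-up

Node $k$ observes
$$d_k(i)=u_{k,i}^\top w^o+v_k(i), \tag{1}$$
where $w^o\in\mathbb R^L$ is unknown. Its estimate is $w_{k,i}$, with $w_{k,0}=0$. A tilde denotes an error, as in $\tilde w_{k,i}=w^o-w_{k,i}$.

For the linear schemes below, the mean-square deviation is the sum of a transient due to $w^o$ and a term due to the noise. We define the *speed-up* from the transient, that is, with $v_k(i)=0$:
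$$S=\max_k\,\limsup_{T\to\infty}\Big(-\frac LT\ln \mathbb E\|\tilde w_{k,T}\|^2\Big).$$
With standard Gaussian regressors, an isolated filter multiplies its transient by $1-2\mu+(L+2)\mu^2$ at each iteration. Its best step-size gives $1/3\le S\le1$.

### B. A common form for the partial-sharing variants

Iteration $i$ consists of an adaptation step, a combination step, and the queries for the next iteration:
$$\psi_{k,i}=w_{k,i-1}+\sum_\ell C_{\ell k,i}\,u_{\ell,i}\big[d_\ell(i)-u_{\ell,i}^\top z_{\ell k,i-1}\big], \tag{2}$$
$$w_{k,i}=\sum_\ell A_{\ell k,i}\,\psi_{\ell,i}+\sum_{\ell\ne k}A'_{\ell k,i}\,w_{\ell,i-1}, \tag{3}$$
$$z_{\ell k,i}=H_{\ell k,i}\,w_{k,i}+(I-H_{\ell k,i})\,w_{\ell,i}. \tag{4}$$
Thus $z_{\ell k,i}$ is the point at which node $\ell$ will evaluate a gradient for node $k$. All coefficient matrices are diagonal and nonnegative. The masks $H_{\ell k,i}$ are binary, with $H_{kk,i}=I$. We require
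$$\sum_\ell A_{\ell k,i}+\sum_{\ell\ne k}A'_{\ell k,i}=I,\qquad \sum_\ell C_{\ell k,i}\preceq I .$$
The second condition permits step-sizes up to $1$, far above the limit $2/(L+2)$ of an isolated filter.

We also require the *fill-in rule*: there is a scalar $\mu_{k,i}\in[0,1]$ such that $c_{kk,i}(j)=\mu_{k,i}$ whenever $c_{\ell k,i}(j)=0$ for all $\ell\ne k$. In words, a node makes an ordinary LMS update on the coordinates for which it receives no gradient.

For $\ell\ne k$ and $i\ge1$, each nonzero entry of $A_{\ell k,i}$, $A'_{\ell k,i}$ or $H_{\ell k,i}$ counts as one *estimate entry* of iteration $i$. Each nonzero entry of $C_{\ell k,i}$ counts as one *gradient entry*. We say that both $\ell$ and $k$ *exchange* that entry. A broadcast is therefore counted once per receiver. The loads $W$ and $W_\nabla$ are the expected numbers of entries of each kind per iteration, over the whole network, averaged over $1\le i\le T$. In statements about $S$, we take their upper limits as $T\to\infty$.

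DCD uses a left-stochastic matrix $A=(a_{\ell k})$ and a matrix $C=(c_{\ell k})$, which we take to be doubly stochastic as in the analysis of [1]. Its masks $H_{k,i}$ and $Q_{k,i}$ are independent and uniform, with $M$ and $M_\nabla$ ones. For $\mu_k\le1$ it has the form (2)–(4), with
$$H_{\ell k,i-1}=H_{k,i},\qquad C_{\ell k,i}=\mu_kc_{\ell k}Q_{\ell,i},\qquad A'_{\ell k,i}=a_{\ell k}H_{\ell,i}$$
for neighbors $\ell\ne k$, and
$$C_{kk,i}=\mu_kI-\sum_{\ell\ne k}C_{\ell k,i},\qquad A_{kk,i}=I-\sum_{\ell\ne k}A'_{\ell k,i}.$$
The schemes of [4], [5] use neither queries nor gradient entries. A sleeping node has $\mu_{k,i}=0$ and exchanges nothing.

## III. A lower bound on the mean-square deviation

**Assumption 1.** The regressors are i.i.d. $\mathcal N(0,I)$ over time and space. The noises have zero mean and finite variance. The regressors, the noises and $w^o$ are mutually independent, and $\mathbb E\,w^o(j)^2=1$ for every $j$.

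Covariances $\sigma_{u,k}^2I$, as in the simulations of [1], reduce to this case by absorbing $\sigma_{u,\ell}^2$ into $C_{\ell k,i}$.

**Assumption 2.** The collection of all coefficient matrices is independent of $w^o$ and of the data. It is otherwise arbitrary.

**Assumption 3.** One of the following conditions holds throughout.

- (a) For each $\ell$ and $i$, the masks $H_{\ell k,i}$, $k\neq\ell$, together cover at most $L/2$ coordinates.
- (b) A gradient entry is returned only if the query contained that coordinate: $c_{\ell k,i}(j)>0$ implies $h_{\ell k,i-1}(j)=1$.

Condition (a) covers [4], [5], and DCD whenever $M$ times the maximum degree is at most $L/2$. Condition (b) covers uncompressed diffusion LMS.

**Theorem 1.** *Let $\kappa=3\cdot10^4$ and*
$$\Psi(W,W_\nabla)=1+W^{1/3}+\frac{W+W_\nabla}{L}.$$
*Under Assumptions 1–3, every scheme of Section II-B satisfies, for every node $k$ and every $T\ge1$,*
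$$\mathbb E\|\tilde w_{k,T}\|^2\ \ge\ \frac L5\exp\Big(-\frac{\kappa T}{L}\,\Psi(W,W_\nabla)\Big). \tag{5}$$
*Under Assumptions 1 and 2 alone,*
$$\mathbb E\|\tilde w_{k,T}\|^2\ge L\,(1+N/L)^{-T}. \tag{6}$$
*In particular, $S\le\min\{N,\kappa\Psi(W,W_\nabla)\}$ under Assumptions 1–3.*

Informally, a speed-up $S$ calls for about $S$ nodes with step-size about $S/L$. Left alone, such a node doubles its error in about $L/S^2$ iterations. Its $L$ entries must be refreshed that often, which gives $W\approx S^3$. The proof must also exclude uneven schedules, such as passing a few coordinates quickly among nodes that take large steps in turn. It must further control the negative weights that arise when a node applies a gradient evaluated at a neighbor's estimate.

Since $\Psi$ is concave, the right-hand side of (5) is convex in the loads. By conditioning and Jensen's inequality, we may therefore take the coefficient matrices to be deterministic.

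### A. Preliminary results

We trace one coordinate of the error backward in time. This is a signed version of the absolute probability sequences used for averaging dynamics [11].

Fix a coordinate $j$, which we omit from the coefficients, and a time $T$. Let $\pi_T\in\mathbb R^N$ have entries summing to one. For $i=T,\dots,1$, define
$$\rho_{\ell,i}=\sum_ka_{\ell k,i}\pi_{k,i},\qquad \rho'_{\ell,i}=\sum_{k\ne\ell}a'_{\ell k,i}\pi_{k,i},\qquad \beta_{\ell k,i}=c_{\ell k,i}\rho_{k,i},$$
$$\beta_{\ell,i}=\sum_k\beta_{\ell k,i},\qquad \zeta_{\ell,i}=\sum_k\beta_{\ell k,i}\,\tilde z_{\ell k,i-1}\in\mathbb R^L,$$
$$\pi_{k,i-1}=\rho_{k,i}+\rho'_{k,i}-\sum_\ell h_{\ell k,i-1}\beta_{\ell k,i}-\sum_\ell(1-h_{k\ell,i-1})\beta_{k\ell,i}. \tag{7}$$
The deterministic number $\beta_{\ell,i}$ is the net weight of the sample taken by node $\ell$ at time $i$.

Call the pair $(\ell,i)$ *plain for $j$* if node $\ell$ exchanges no gradient entry of index $j$ at iteration $i$. Call it *light* if it is plain for all but at most $L/4$ coordinates. The definitions give two facts.

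- **(F1)** If $(\ell,i)$ is plain for $j$, then $\beta_{\ell,i}=\mu_{\ell,i}\rho_{\ell,i}$ and $\zeta_{\ell,i}=\beta_{\ell,i}\tilde w_{\ell,i-1}$.
- **(F2)** If $\ell$ exchanges no estimate entry of index $j$ at iteration $i$, then $\rho_{\ell,i}=\pi_{\ell,i}$ and $\rho'_{\ell,i}=0$. If this also holds at iteration $i-1\ge1$, then $\pi_{\ell,i-1}=\pi_{\ell,i}-\beta_{\ell,i}$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $V=\mathbb E\big(\sum_k\pi_{k,T}\tilde w_{k,T}(j)\big)^2$. Then*
$$V\ge\Big(1-\sum_{\ell,i}\beta_{\ell,i}\Big)^2+\sum_{\ell,i}\mathbb E\|\zeta_{\ell,i}\|^2, \tag{8}$$
$$\|\pi_{i-1}\|_1\le\|\pi_i\|_1+\sum_{\ell:\ (\ell,i)\text{ not plain for }j}|\beta_{\ell,i}|. \tag{9}$$

The second lemma says that gradient entries cannot quickly remove the noise that a node has injected into its own estimate.

**Lemma 2.** *Let $U$ be a set of at least $L/2$ coordinates on which node $\ell$ exchanges no estimate entry during iterations $t_0,\dots,t_1$, where $t_0\ge1$. Put $e_t=\sum_{m\in U}\mathbb E\,\tilde w_{\ell,t}(m)^2$ and $\gamma=L/(L+8)$. Then, for $t_0\le i\le t_1$,*
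$$e_i\ \ge\ \frac L8\sum_{\substack{t_0<t\le i\\ (\ell,t)\text{ light}}}\gamma^{\,i-t}\mu_{\ell,t}^2\,e_{t-1}. \tag{10}$$

### B. Proof of Theorem 1

We begin with (6). Let $\chi_T=(1+N/L)^{-T}$. We show by induction that $V\ge\chi_T$ for every $j$ and every $\pi_T$ summing to one. For $T=0$ we have $V=1$.

When $\beta_{\ell,i}\neq0$, each coordinate of $\zeta_{\ell,i}/\beta_{\ell,i}$ is such a combination at time $i-1$. Hence $\mathbb E\|\zeta_{\ell,i}\|^2\ge L\chi_{i-1}\beta_{\ell,i}^2$. Apply the Cauchy–Schwarz inequality to $1=(1-\sum\beta_{\ell,i})+\sum\beta_{\ell,i}$ and use (8):
$$1\le V\Big(1+\sum_{i=1}^T\frac{N}{L\chi_{i-1}}\Big)=\frac V{\chi_T}.$$
Taking a unit vector for $\pi_T$ and summing over $j$ gives (6). We prove (5) in five steps.

*1) The induction hypothesis.* Let $K=\kappa/2=15000$, and let $s$ be the point of $[1,\sqrt L]$ closest to $W^{1/3}$. Then
$$s+W/s^2\le2\max\{1,W^{1/3},W/L\}. \tag{11}$$
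We keep $s$ fixed throughout the induction.

Let $n_i(j)$ and $n_i^\nabla(j)$ be the numbers of estimate and gradient entries of index $j$ at iteration $i$. Define
$$q_i(j)=\frac{n_i(j)}{s^2}+\frac{n^\nabla_i(j)}{L},\qquad \bar q_i=\frac1L\sum_jq_i(j),$$
$$\theta_i=K\sum_{t=1}^i\Big(\frac sL+\bar q_t\Big),\qquad \phi_i=\tfrac14e^{-\theta_i}.$$
For a given $T$, put $\omega_i=e^{-(\theta_T-\theta_{i-1})/4}$ for $1\le i\le T$. These weights increase with $i$, are at most one, and satisfy $\phi_{i-1}=\phi_T/\omega_i^4$. Comparison with an integral gives $\sum_i(\theta_i-\theta_{i-1})\omega_i^a\le4/a$ for $a>0$. Therefore
$$\sum_i\omega_i\le\frac{4L}{Ks},\qquad \sum_i\bar q_i\,\omega_i^2\le\frac2K. \tag{12}$$
Call $j$ *good at time $T$* if
$$\sum_iq_i(j)\,\omega_i^2\le 12/K. \tag{13}$$
By Markov's inequality, at least $5L/6$ coordinates are good at each time.

**Claim.** *Let $j$ be good at time $T$. Let $\pi_T$ be a probability vector supported on a node $k$ and on the nodes $\ell$ with $h_{k\ell,T}(j)=1$. Then $V\ge\phi_T$.*

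The claim gives $\mathbb E\|\tilde w_{k,T}\|^2\ge\frac{5L}{24}e^{-\theta_T}$. At the horizon of the theorem, $\theta_T=K\frac TL(s+W/s^2+W_\nabla/L)$, so (5) follows from (11).

The claim holds at $T=0$. Suppose that it holds before time $T$, and that $V<\phi_T$. We shall show that $\sum_{\ell,i}|\beta_{\ell,i}|\le1/2$. Then (8) gives $V\ge1/4\ge\phi_T$, a contradiction.

*2) Every sample is noisy.* For all $\ell$ and $i\le T$,
$$\mathbb E\|\zeta_{\ell,i}\|^2\ge\tfrac L3\,\phi_{i-1}\,\beta_{\ell,i}^2. \tag{14}$$
Under Assumption 3(a), $\zeta_{\ell,i}$ agrees with $\beta_{\ell,i}\tilde w_{\ell,i-1}$ on at least $L/2$ coordinates. At least $L/3$ of them are good at time $i-1$, and the claim applies to each. Under Assumption 3(b), the last sum in (7) vanishes, so all backward weights are nonnegative. If $\beta_{\ell,i}>0$, each good coordinate of $\zeta_{\ell,i}/\beta_{\ell,i}$ is then a combination covered by the claim. This proves (14).

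Put $\nu_{\ell,i}=\mathbb E\|\zeta_{\ell,i}\|^2/\phi_T$. By (8), $\sum\nu_{\ell,i}<1$. By (14), $\beta_{\ell,i}^2\le3\omega_i^4\nu_{\ell,i}/L$. The Cauchy–Schwarz inequality now gives, for any set $\mathcal B$ of pairs,
$$\sum_{\mathcal B}|\beta_{\ell,i}|\le\Big(\frac3L\sum_{\mathcal B}\omega_i^2\Big)^{1/2}. \tag{15}$$

*3) Cutting time into runs.* At each node $\ell$, we mark three kinds of iterations as *cuts*.

- Scan $i=T,T-1,\dots,1$, adding to a counter the number of estimate entries, of any index, that $\ell$ exchanges at iteration $i$. Whenever the counter exceeds $L/2$, mark $i$ and reset the counter.
- Mark every iteration at which $\ell$ exchanges an estimate entry of index $j$.
- If $\ell=k$, mark $T$.

Let $\Omega$ be the sum of $\omega_i^2$ over the cuts of all nodes. A cut of the first kind is charged to more than $L/2$ entries of the same or later iterations, whose weights are no smaller. Each entry is exchanged by two nodes. Hence, by (12) and (13),
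$$\Omega\le 4s^2\sum_i\bar q_i\omega_i^2+2s^2\sum_iq_i(j)\omega_i^2+\omega_T^2\le\frac{32s^2}K+\omega_T^2 .$$
Since $\omega_T^2\le\min\{1,4L/K\}$ by (12), and $1\le s^2\le L$,
$$\Omega\le\min\{2s^2,\ 36L/K\}. \tag{16}$$

A *run* of a node is an interval $\{t'+1,\dots,t''\}$, where $t''$ is a cut and $t'$ is the preceding cut, or $0$ if there is none. The iterations in no run form the node's *tail*.

Call a pair *busy* if it is not plain for $j$, is not light, or is an endpoint of a run. At iteration $i$, at most $2Lq_i(j)$ pairs are not plain for $j$, and at most $8L\bar q_i$ pairs are not light. The sum of $\omega_i^2$ over busy pairs is thus at most $24L/K+16L/K+2\Omega\le112L/K$.

Let $b_\ell$ be the sum of $|\beta_{\ell,i}|$ over the busy pairs of node $\ell$. By (15),
$$b:=\sum_\ell b_\ell\le\sqrt{336/K}<1/2. \tag{17}$$
By (9), the numbers $P_{\ell,i}=|\pi_{\ell,i}|+b_\ell$ satisfy
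$$\sum_\ell P_{\ell,i}\le1+2b\le2. \tag{18}$$

*4) The tails.* If node $\ell$ has a nonempty tail, then $T$ is not one of its cuts, so $\pi_{\ell,T}=0$. By (F2), $\pi_{\ell,i}=-\sum_{t>i}\beta_{\ell,t}$ on the tail.

Build this sum backward from zero. A non-busy term equals $\mu_{\ell,i}\pi_{\ell,i}$, and so lowers the modulus of the sum by $|\beta_{\ell,i}|$. A busy term raises the modulus by at most $|\beta_{\ell,i}|$. The modulus stays nonnegative, so the non-busy pairs of all tails contribute at most $b$ to $\sum|\beta_{\ell,i}|$.

*5) The runs.* Call the remaining pairs *regular*. Fix a run $\{t'+1,\dots,t''\}$ of node $\ell$ that contains one, and drop the index $\ell$.

During iterations $t'+1,\dots,t''-1$, the node exchanges at most $L/2$ estimate entries, none of index $j$. So Lemma 2 applies on this interval, with $U$ the set of untouched coordinates. Put $y_i=\omega_i^2e_{i-1}/\phi_T$. At least $L/3$ coordinates of $U$ are good at time $i-1$, so
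$$y_i\ge L/(3\omega_i^2). \tag{19}$$
Let $G_i$ be the sum of $\beta_t^2y_t$ over the regular $t\le i$ of the run.

Consider regular $t<i$ in the run. By (F1) and (F2), going backward through a regular pair does not increase $|\pi|$. Hence $|\pi_t|\le P_i$, and $\beta_t^2\le P_i^2\mu_t^2$. Since $K\ge16$, we also have
$$\gamma^{\,i-1-t}\ge e^{-8(i-t)/L}\ge\omega_t^2/\omega_i^2 .$$
Inequality (10) at time $i-1$ therefore yields
$$P_i^2\,y_i\ge\tfrac L8\,G_{i-1}. \tag{20}$$

For regular $i$, put $\delta_i=\sqrt{G_i}-\sqrt{G_{i-1}}$, so that $\beta_i^2y_i=\delta_i^2+2\delta_i\sqrt{G_{i-1}}$. Using (20) and then (19),
$$\beta_i^2\le\frac{\delta_i^2}{y_i}+2\delta_iP_i\sqrt{\frac{8}{Ly_i}}\le\frac{3\delta_i^2}L+\frac{10\,\delta_iP_i\,\omega_i}{L}. \tag{21}$$

By (F1), $\beta_t^2y_t\le\omega_t^2\nu_t$ for regular $t$. The $\delta_i$ of one run therefore telescope to at most $\omega_{t''}(\sum_{\text{run}}\nu_t)^{1/2}$. By the Cauchy–Schwarz inequality, their sum over all runs of all nodes is at most $\sqrt\Omega$.

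Take square roots in (21), sum over all regular pairs, and apply the Cauchy–Schwarz inequality once more. With (12), (16) and (18), this gives
$$\sum_{\text{regular}}|\beta_{\ell,i}|\le\sqrt{\frac{3\Omega}L}+\Big(\frac{10\sqrt\Omega}{L}\sum_i\omega_i\sum_\ell P_{\ell,i}\Big)^{1/2}\le\sqrt{\frac{108}K}+\sqrt{\frac{114}K}.$$
Adding the busy pairs and the tails,
$$\sum_{\ell,i}|\beta_{\ell,i}|\le\frac{2\sqrt{336}+\sqrt{108}+\sqrt{114}}{\sqrt K}<\frac{58}{122}<\frac12 .$$
This proves the claim and the theorem. ∎

### C. Consequences for compression and energy

The compression ratio of DCD is $r=2L/(M+M_\nabla)$ [1]. On regular graphs, Assumption 3 can be dropped.

**Corollary 1.** *Under Assumption 1, run DCD on a $\Delta$-regular graph with any left-stochastic $A$, any doubly stochastic $C$, any $M,M_\nabla$, and step-sizes at most one. Then*
$$S\le\kappa\big[1+(4N\Delta L/r)^{1/3}+4N\Delta/r\big].$$
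*Hence $S\ge\varepsilon N$ with $N\ge3\kappa/\varepsilon$ requires $r\le c_\varepsilon\Delta\max\{1,L/N^2\}$, where $c_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* We have $W+W_\nabla\le N\Delta(2M+M_\nabla)\le4N\Delta L/r$. If $\Delta M\le L/2$, Assumption 3(a) holds and (5) applies. Otherwise $4N\Delta/r>N$, and (6) suffices. For the last statement, one of the last two terms in the bracket must be at least $\varepsilon N/(3\kappa)$. ∎

In the sensor network experiment of [1], energy is mainly determined by the volume of transmitted data. Theorem 1 bounds that volume for a given deadline, at any noise level.

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1–3, suppose that a scheme of Section II-B brings some node to $\mathbb E\|\tilde w_{k,T}\|^2\le L/10$ at a time $T\le cL$. Then the expected total number $Z$ of entries satisfies*
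$$Z\ge c\,\min\{L^2,\ L^3/T^2\}.$$

*Proof.* Since $Z=T(W+W_\nabla)$, inequality (5) gives $T/L+(ZT^2/L^3)^{1/3}+Z/L^2\ge(\ln2)/\kappa$. For small $c$, one of the last two terms is at least $(\ln 2)/(3\kappa)$. ∎

## IV. Schemes that attain the bound

Let $S^\star$ be the supremum of $S$ over all schemes of Section II-B on $N$ nodes, with any topology, that satisfy Assumptions 2 and 3 and have loads at most $W$ and $W_\nabla$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, under Assumption 1, for $N\le L$ and $W_\nabla\le L\sqrt W$,*
$$c\,\min\{N,\Psi(W,W_\nabla)\}\le S^\star\le\kappa\min\{N,\Psi(W,W_\nabla)\}.$$

The upper bound is Theorem 1. For the lower bound, an isolated filter attains the constant term of $\Psi$, and three schemes attain the other terms. None of them uses queries, so Assumption 3(a) holds.

*1) DCD on an expander.* The following result is proved in the Appendix.

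**Lemma 3.** *Under Assumption 1, run DCD on $n\ge2$ nodes with $C=I$ and a symmetric stochastic $A$. Suppose that $a_{kk}=7/8$ for all $k$, and that the second largest eigenvalue of $A$ is $1-\lambda$. Let $\eta=\min\{n/16,\sqrt{\lambda M/10}\}$. Then the common step-size $\mu=\eta/L$ gives every node a speed-up of at least $\eta$.*

For every even $n\ge4$, there is a 3-regular graph whose second adjacency eigenvalue is at most $3-\lambda_0$, where $\lambda_0>0$ is an absolute constant [12]. Give each edge the weight $1/24$ and take $M=n^2\le L$. Lemma 3 yields a speed-up of order $n$, with $3n^3$ estimate entries per iteration and no gradient entries.

This attains the order $\min\{N,W^{1/3},\sqrt L\}$. With $n=N$ the compression ratio is $2L/N^2$, so Corollary 1 has the right order for bounded degree and $N\le\sqrt L$.

*2) Averaging on a star.* A hub and $n\le L$ leaves start from a common estimate. Each leaf takes one LMS step of size $n/(n+L+1)$, and the hub averages the results. At the next iteration, the leaves copy the hub.

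Since $\mathbb E\|(uu^\top-I)x\|^2=(L+1)\|x\|^2$, these two iterations multiply the transient by $(L+1)/(n+L+1)$. Thus $S\ge n/6$, with $nL$ estimate entries per iteration. This attains the order $\min\{N,W/L\}$. It also covers the case $W^{1/3}>\sqrt L$, where $W/L>W^{1/3}$.

*3) Gradient sharing on a star.* Now the $n\le L$ leaves hold the common estimate fixed for $\tau=\lceil(L+1)/n\rceil$ iterations and send their full gradients. The hub applies each with gain $1/(n\tau+L+1)$. The leaves then copy the hub in one further iteration.

A period lasts at most $3L/n$ iterations and multiplies the transient by $(L+1)/(n\tau+L+1)\le1/2$. Thus $S\ge n/5$, with at most $n^2$ estimate entries and $nL$ gradient entries per iteration. When $W_\nabla\le L\sqrt W$, this attains the order $\min\{N,W_\nabla/L\}$.

The best of these schemes proves Theorem 2. ∎

Suppose now that only the total load $B=W+W_\nabla$ is prescribed, and that $N\le L$. Since $\Psi(W,W_\nabla)\le\Psi(B,0)$, the best speed-up over all splits has order $\min\{N,1+B^{1/3}+B/L\}$. This order is reached with $W_\nabla=0$.

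Some restriction on the architecture is necessary in Theorem 1. If the leaves of the third scheme summed their gradients in a second buffer and sent the sum once per period, they would perform ordinary mini-batching. The speed-up $n/5$ would then cost at most $2n^2$ entries per iteration, which beats the bound when $1\ll n\ll L$.

## V. Conclusion

For white Gaussian regressors, we bounded the convergence speed of partial-sharing diffusion LMS over all data-independent schedules that satisfy Assumption 3. The bound is tight up to constants for $N\le L$ and $W_\nabla\le L\sqrt W$. In the cube-root regime, DCD with constant parameters is already optimal in order.

Larger gains require leaving these hypotheses, for example through extra memory, negative weights or data-dependent masks. In particular, the theorem does not cover differential compression schemes such as [13]. Our constants are large, so (5) is a scaling law and gives no useful numerical bound at the sizes simulated in [1]. Sharp constants, colored regressors and the full range $W_\nabla>L\sqrt W$ remain open.

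## VI. Appendix

### A. Proof of Lemma 1

Substituting (1)–(4) and using (7) gives
$$\sum_k\pi_{k,i}\tilde w_{k,i}(j)=\sum_k\pi_{k,i-1}\tilde w_{k,i-1}(j)-\sum_\ell\xi_{\ell,i},$$
where
$$\xi_{\ell,i}=u_{\ell,i}(j)\big[u_{\ell,i}^\top\zeta_{\ell,i}+\beta_{\ell,i}v_\ell(i)\big]-\zeta_{\ell,i}(j).$$
Given $w^o$ and the data before time $i$, the $\xi_{\ell,i}$ have zero mean and are independent across $\ell$. Their conditional variances are
$$\|\zeta_{\ell,i}\|^2+\zeta_{\ell,i}(j)^2+\beta_{\ell,i}^2\,\mathbb E v_\ell(i)^2.$$
Summing (7) over $k$ and iterating shows that $\sum_k\pi_{k,0}=1-\sum_{\ell,i}\beta_{\ell,i}$. Since $\tilde w_{k,0}=w^o$, orthogonality gives (8).

For (9), drop the time indices of $\rho,\rho',\beta,c$ and $h$. Convexity of the combination step gives $\|\rho\|_1+\|\rho'\|_1\le\|\pi_i\|_1$. Since $0\le\sum_\ell h_{\ell k}c_{\ell k}\le1$,
$$\Big|\rho_k-\sum_\ell h_{\ell k}\beta_{\ell k}\Big|=|\rho_k|-\sum_\ell h_{\ell k}|\beta_{\ell k}|.$$
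Consequently,
$$\|\pi_{i-1}\|_1\le\|\pi_i\|_1+\sum_\ell\Big[\Big|\sum_k(1-h_{\ell k})\beta_{\ell k}\Big|-\sum_kh_{\ell k}|\beta_{\ell k}|\Big].$$
Each bracket is at most $|\beta_\ell|$ by the triangle inequality. If $(\ell,i)$ is plain for $j$, only $k=\ell$ contributes, and the bracket is nonpositive because $h_{\ell\ell}=1$. ∎

### B. Proof of Lemma 2

Drop the index $\ell$. Set $F_{t_0}=0$ and
$$F_t=\gamma F_{t-1}+\tfrac12\mu_t^2e_{t-1}\mathbf 1\{t\text{ light}\}.$$
For $m\in U$, define $f_t(m)$ in the same way, with the indicator that $t$ is both light and plain for $m$. A light pair is plain for at least $L/4$ coordinates of $U$. Hence
$$f_t(m)\le F_t,\qquad \sum_{m\in U}f_t(m)\ge\tfrac L4F_t .$$

Inequality (10) reads $e_i\ge\frac L4F_i$. It holds at $i=t_0$, and we argue by induction on $i$. Fix $m\in U$, and form the backward weights of coordinate $m$, starting at time $i$ from the unit vector at node $\ell$. Write $\pi_t$ and $\beta_t$ for their values at $\ell$.

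For $t_0<t\le i$, (F2) gives $\pi_t=\pi_{t-1}+\beta_t$. Therefore
$$\gamma\pi_t^2\le\pi_{t-1}^2+\frac{\gamma}{1-\gamma}\beta_t^2=\pi_{t-1}^2+\frac L8\beta_t^2 .$$
If $t$ is plain for $m$, then $\mu_t\pi_t=\beta_t$. The induction hypothesis gives $\frac L8F_{t-1}\le\frac12e_{t-1}$. Hence
$$\pi_t^2f_t(m)\le\pi_{t-1}^2f_{t-1}(m)+\beta_t^2\big(\tfrac L8F_{t-1}+\tfrac12e_{t-1}\big)\le\pi_{t-1}^2f_{t-1}(m)+\beta_t^2e_{t-1}.$$

No query to node $\ell$ overwrites a coordinate of $U$, so $\beta_t^2e_{t-1}\le\mathbb E\|\zeta_{\ell,t}\|^2$. Summing over $t$ and using (8) gives $f_i(m)\le\mathbb E\,\tilde w_{\ell,i}(m)^2$. Summing over $m\in U$ completes the induction. ∎

### C. Proof of Lemma 3

As in [3], we use a norm that gives little weight to disagreement between nodes. Let $J=\mathbf 1\mathbf 1^\top/n$, $\Sigma=J+(I-J)/n$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. All entries of $\Sigma$ lie in $[0,2/n]$. Put $p=M/L$ and
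$$\mathcal E(x)=x^\top(I-A)x=\tfrac12\sum_{\ell,k}a_{\ell k}(x_\ell-x_k)^2.$$

Let $x\in\mathbb R^n$ collect coordinate $j$ of the errors. With noise-free data, one iteration gives
$$x^+=(1-\mu)x+\sum_\ell h_\ell\,g_\ell-\mu D\xi .$$
The $h_\ell$ are independent Bernoulli$(p)$ variables. The vector $g_\ell$ has entries $g_\ell(k)=a_{\ell k}(x_\ell-x_k+\mu x_k)$ for $k\ne\ell$, and $g_\ell(\ell)=0$. The diagonal matrix $D$ depends only on the masks and has entries in $[0,1]$. Finally, $\xi_k$ is entry $j$ of $(u_ku_k^\top-I)\tilde w_k$.

Given the past, $\mathbb E\|x^+\|_\Sigma^2$ is the sum of three terms.

*The mean.* The conditional mean is $[(1-\mu')I-p(I-A)]x$, where $\mu'=\mu(1-p/8)\ge7\mu/8$. Both $\mu$ and the eigenvalues of $I-A$ lie in $[0,1/4]$. Since $(1-t)^2\le1-3t/2$ on $[0,1/2]$, this term is at most
$$\big(1-\tfrac{21}{16}\mu\big)\|x\|_\Sigma^2-\tfrac{3p}{2n}\mathcal E(x).$$

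*The masks.* By the Cauchy–Schwarz inequality and $\sum_{k\ne\ell}a_{\ell k}=1/8$, they contribute at most
$$\frac{2p}n\sum_\ell\|g_\ell\|_1^2\le\frac p{2n}\sum_{\ell\ne k}a_{\ell k}\big[(x_\ell-x_k)^2+\mu^2x_k^2\big]\le\frac pn\mathcal E(x)+\frac{\mu^2}n\|x\|^2 .$$

*The gradient noise.* It contributes at most $\frac{2\mu^2}n\sum_k\mathbb E\xi_k^2$. Summed over $j$, $\mathbb E\xi_k^2$ equals $(L+1)\|\tilde w_k\|^2$.

Let $X$ and $Y$ be the sums over $j$ of $\mathbb E\|Jx\|^2$ and $\mathbb E\|(I-J)x\|^2$, and let $\Phi=X+Y/n$. Using $\mathcal E(x)\ge\lambda\|(I-J)x\|^2$ and $2L+3\le5L$, we obtain
$$\Phi^+\le\big(1-\tfrac{21}{16}\mu\big)\Phi-\frac{p\lambda}{2n}Y+\frac{5L\mu^2}n(X+Y).$$
The choice of $\eta$ ensures $5L\mu^2\le p\lambda/2$ and $5L\mu^2/n\le\frac5{16}\mu$. Hence $\Phi^+\le(1-\mu)\Phi$. Each node's deviation is at most $n\Phi$, so its speed-up is at least $L\mu=\eta$. ∎
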